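\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\title{Ancestor counts in a Sequential Monte Carlo sampler}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the Cannon--DeFord--Duchin bound on surviving ancestors in Sequential Monte Carlo (SMC), together with its limit, from the single inequality $e^t\ge 1+t$, and use the same inequality to show that the bound always errs by less than one ancestor.
\end{abstract}

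\noindent{\small\emph{Keywords:} Sequential Monte Carlo, descendancy diagrams, Wright--Fisher model, redistricting.}

\section{Introduction}

This note concerns the loss of ancestors in the SMC redistricting sampler of \citet{MI}. The sampler builds $S$ plans with $k$ districts apiece, drawing one district at a time and resampling the partial plans between draws. \citet{CDD}, henceforth CDD, model the resampling by a \emph{descendancy diagram}. This has $k-1$ levels of $S$ nodes, and every node below the top independently picks a uniformly random parent one level up. A node is \emph{active} if it lies in the bottom level or has a descendant there. Write $A(S,k)$ for the expected number of active nodes at the top. When this number is small, a few initial districts are shared among all of the finished plans.

The main result of CDD compares $A(S,k)$ with the sequence
\[
a_0=1,\qquad a_{n+1}=1-\left(1-\tfrac1S\right)^{Sa_n}.
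\]
It says that $A(S,k)\le Sa_{k-2}$ (their Proposition 2.3), and that this bound tends to the correct value $1$ as $k\to\infty$ (their Lemma 2.2). The subscript is printed there as $k$; Remark~\ref{rem:index} explains why it must be $k-2$.

\subsection{Motivating questions}

\begin{question}[Economy of proof]
How little is needed to establish the bound and its limit?
\end{question}

Two substitutions into $e^t\ge1+t$ suffice, and they also give a rate of convergence (Theorem~\ref{thm:main}). The gain is in length and prerequisites for the result as a whole. For the inequality $A(S,k)\le Sa_{k-2}$ in isolation, we only put the known short induction in a more elementary form; we have not found an essentially different argument. Section~\ref{sec:discussion} makes the comparison precise.

\begin{question}[Weighted selection]
Does the bound persist when parents are picked with unequal probabilities?
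\end{question}

CDD prove a one-step comparison for fixed weights using H\"older's inequality. A tangent line gives the same comparison, and the whole theorem then carries over (Proposition~\ref{prop:weights}).

\begin{question}[Size of the error]
How far can $Sa_{k-2}$ be from $A(S,k)$?
\end{question}

We show that the difference is always less than $1$ (Proposition~\ref{prop:sandwich}), by proving a lower bound that CDD observed numerically. They also suggested that the ratio tends to $1$ as $S,k\to\infty$. This is true when $k/S$ tends to $0$ or to $\infty$, but false in general. The proof of Theorem~\ref{thm:main} uses none of this additional material.

\section{Ancestors in descendancy diagrams}

We fix notation and review related work, then prove the theorem, and finally allow weights.

\subsection{Setup}

A descendancy diagram is a Wright--Fisher genealogy. Equivalently, its active top nodes form the image of a composition of independent random maps, as studied by \citet{DS}. \citet{ZS} bound the expected image size of an $m$-element set under $n$ such maps, with error $o(m)$ when $mn=o(S)$; our case is $m=S$. Apart from CDD, the closest argument we know is in \citet[\S3.4]{JMR}. They bound expected ancestor counts in a particle filter by applying Jensen's inequality to a cubic recursion, and they show that the recursion tends to $1$ because it is a contraction.

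Throughout, $S,k\ge2$. Let $X_n$ count the active nodes $n$ levels above the bottom, so that $X_0=S$ and $A(S,k)=\E X_{k-2}$. Put
\[
q=1-\tfrac1S=e^{-\lambda},\qquad r=(S-1)\lambda,\qquad c_n=Sa_n .
\]
Then $c_0=S$ and $c_{n+1}=S-Sq^{c_n}$. Also $0<r<1$, since $0<\lambda=\ln\bigl(1+\frac1{S-1}\bigr)<\frac1{S-1}$.

\subsection{The bound and its limit}

\begin{theorem}[Cannon--DeFord--Duchin, with a rate]\label{thm:main}
For all $S,k\ge2$,
\[
1\le A(S,k)\le Sa_{k-2}\le 1+(S-1)\,r^{k-2}.
\]
In particular, for fixed $S$ we have $a_k\to1/S$ and $A(S,k)\to1$ as $k\to\infty$.
\end{theorem}

\begin{proof}
Taking $t=\lambda(c-x)$ in $e^t\ge1+t$ shows that, for all real $x$ and $c$,
\begin{equation}\label{eq:line}
q^x\ge q^c\bigl(1+\lambda(c-x)\bigr).
\end{equation}
Suppose that $\E X_n\le c_n$, as holds for $n=0$. A given node on the next level up is inactive exactly when all $X_n$ active nodes miss it. Their picks are independent of the lower picks that made them active, so this has probability $\E q^{X_n}$. With $(x,c)=(X_n,c_n)$ in \eqref{eq:line},
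\begin{equation}\label{eq:step}
S-\E X_{n+1}=S\,\E q^{X_n}\ge Sq^{c_n}\bigl(1+\lambda(c_n-\E X_n)\bigr)\ge S-c_{n+1}.
\end{equation}
Hence $1\le\E X_n\le c_n$ for all $n$, the first inequality holding because every level has an active node. With $(x,c)=(c_n,1)$ instead,
\[
S-c_{n+1}=Sq^{c_n}\ge S-1-r(c_n-1).
\]
So $c_{n+1}-1\le r(c_n-1)$, and $c_n-1\le(S-1)r^n$. Now take $n=k-2$.
\end{proof}

\begin{remark}[The subscript]\label{rem:index}
The printed inequality $A(S,k)\le Sa_k$ is false as it stands: $A(S,2)=S>Sa_2$, and $A(3,3)=19/9$ while $3a_3\approx1.51$. A diagram with $k-1$ levels has only $k-2$ rounds of picks. The induction in CDD starts from $a_0$ at the bottom level, so what it proves is the bound with $a_{k-2}$. Their Table 2 also uses this subscript. No larger shift is possible, since $A(S,k)=Sa_{k-2}$ for $k=2,3$.
\end{remark}

\subsection{Non-uniform weights}

Now fix a probability vector on each level, possibly a different one for each, and let the nodes just below pick their parents from it independently. Let $Y_n$ count the active nodes $n$ levels above the bottom. The first assertion below is Lemma 2.6 of CDD. The convexity argument is standard; \citet[Proposition 2.1]{MP} use it for the analogous sum $\sum_j e^{-p_jx}$.

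\begin{proposition}[Fixed weights]\label{prop:weights}
We have $\E[Y_{n+1}\mid Y_n=x]\le S-Sq^x$, with equality for uniform weights. Consequently $\E Y_n\le Sa_n$ for all $n$.
\end{proposition}

\begin{proof}
Let $p_1,\dots,p_S$ be the weights on the upper level. Since $x\ge1$, the function $u\mapsto u^x$ on $[0,1]$ lies above its tangent at $q$. Therefore
\[
S-\E[Y_{n+1}\mid Y_n=x]=\sum_{j=1}^S(1-p_j)^x
\ge\sum_{j=1}^S\Bigl(q^x+xq^{x-1}\bigl(\tfrac1S-p_j\bigr)\Bigr)=Sq^x,
\]
with equality if every $p_j=1/S$. So \eqref{eq:step} holds for $Y$ with its equality replaced by $\ge$, and the induction is unchanged.
\end{proof}

\section{Accuracy of the bound}

We return to uniform weights. CDD also consider the sequence
\[
b_0=1,\qquad b_{n+1}=1-e^{-b_n},
\]
and report that it gives a lower bound in all of their experiments. We prove this by reading the diagram from the top down. The ingredients are classical. The number $b_n$ is the probability that a branching process with Poisson$(1)$ offspring survives $n$ generations. Comparing Wright--Fisher families with such processes goes back to Fisher and Haldane, and exponential test functions were used in that setting by Moran; see \citet{CAMR}.

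\begin{proposition}[Error below one]\label{prop:sandwich}
For all $S,k\ge2$,
\[
Sb_{k-2}\le A(S,k)\le Sa_{k-2}\le 1+(S-1)b_{k-2}.
\]
The two outer terms differ by $1-b_{k-2}<1$.
\end{proposition}

\begin{proof}
Fix a top node and let $Z_i$ count its descendants $i$ levels down, so that $Z_0=1$. Given $Z_i$, the variable $Z_{i+1}$ is binomial with parameters $S$ and $Z_i/S$. With the convention $0^0=1$,
\[
\E\bigl[(1-b_j)^{Z_{i+1}}\mid Z_i\bigr]=\Bigl(1-\frac{b_jZ_i}{S}\Bigr)^{S}\le e^{-b_jZ_i}=(1-b_{j+1})^{Z_i}.
\]
Applying this $k-2$ times gives
\[
\P(Z_{k-2}=0)=\E\bigl[(1-b_0)^{Z_{k-2}}\bigr]\le\E\bigl[(1-b_{k-2})^{Z_0}\bigr]=1-b_{k-2}.
\]
The lower bound follows, because $A(S,k)=S\,\P(Z_{k-2}>0)$.

The middle inequality is in Theorem~\ref{thm:main}. For the last one, put $y_n=(c_n-1)/(S-1)$. Since $c_{n+1}-1=(S-1)(1-q^{c_n-1})$, we have
\begin{equation}\label{eq:y}
y_0=1,\qquad y_{n+1}=1-e^{-ry_n}.
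\end{equation}
As $0<r<1$, induction gives $0<y_n\le b_n$.
\end{proof}

\begin{corollary}\label{cor:explicit}
For all $S,k\ge2$,
\[
\frac{S}{k-1}\le A(S,k)\le Sa_{k-2}\le1+\frac{2(S-1)}{k}.
\]
Moreover, $A(S,k)\sim Sa_{k-2}$ if $k/S\to0$ or $k/S\to\infty$.
\end{corollary}

\begin{proof}
For $x>0$, the inequalities $\tanh(x/2)\le x/2$ and $e^x\ge1+x$ rearrange to
\begin{equation}\label{eq:recip}
\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+1.
\end{equation}
Thus $1+n/2\le1/b_n\le1+n$, and Proposition~\ref{prop:sandwich} gives the stated bounds. If $k/S\to0$, then $A(S,k)\to\infty$ while the error stays below $1$. If $k/S\to\infty$, then both quantities tend to $1$.
\end{proof}

Some restriction on $k/S$ is needed, so the asymptotic suggested in Remark 2.4 of CDD does not hold in general.

\begin{example}[Height proportional to width]
Let $k=8S+2$ and $S\to\infty$. Since $X_n-1$ is a nonnegative integer, the equality in \eqref{eq:step} and Bernoulli's inequality give
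\[
\E X_{n+1}-1=(S-1)\,\E\bigl[1-q^{X_n-1}\bigr]\le q\,(\E X_n-1).
\]
Corollary~\ref{cor:explicit} gives $\E X_S-1\le2$, so $A(S,k)-1\le2q^{7S}\le2e^{-7}$.

On the other hand, \eqref{eq:y} and \eqref{eq:recip} give $r^{n+1}/y_{n+1}\le r^n/y_n+1$, so $y_n\ge r^n/(n+1)$. From $\ln(1+x)\ge x-x^2/2$ for $x\ge0$ we get $r\ge1-\frac1{2(S-1)}$. Hence
\[
Sa_{k-2}-1=(S-1)y_{8S}\ge\frac{S-1}{8S+1}\Bigl(1-\frac1{2(S-1)}\Bigr)^{8S}\longrightarrow\frac{e^{-4}}8 .
\]
This limit exceeds $2e^{-7}$ because $e^3>16$. Therefore $\limsup A(S,k)/(Sa_{k-2})<1$. The same estimate applies with $a_k$ in place of $a_{k-2}$.
\end{example}

\section{Discussion}\label{sec:discussion}

\subsection*{One inequality does the work of two separate arguments.}
CDD prove the limit first. They show $a_n\ge1/S$ by induction, differentiate the recursion to obtain a tangent line at $1/S$, deduce that the sequence decreases, and identify its limit by contradiction. They then prove the bound from an occupancy lemma, Jensen's inequality and monotonicity. Our second substitution in \eqref{eq:line} is their tangent line, iterated as a contraction in the manner of \citet{JMR}. Letting the point of tangency vary makes the same inequality prove the bound too, and proving the bound first makes $a_n\ge1/S$ automatic. The separate induction, the derivative estimates, monotone convergence and the argument by contradiction all drop out.

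\subsection*{The induction on levels is not new.}
Display \eqref{eq:step} follows the scheme of CDD and of \citet{JMR}, and averaging a supporting line is the usual proof of Jensen's inequality. There seems to be little left to remove from this step. For $k=3$ the bound is attained, by the equality in \eqref{eq:step}, and for $k=4$ it is precisely the assertion $\E q^{X_1}\ge q^{\E X_1}$.

\subsection*{Weights that depend on the sample are not covered.}
Like the weighted model of CDD, Proposition~\ref{prop:weights} fixes the weights in advance. In the actual sampler, the weight of a partial plan depends on its parent. Whether a node is active can then depend on which parent it picked, and the independence used above is lost.

\begin{thebibliography}{9}

\bibitem[Cannon, DeFord and Duchin(2024)]{CDD}
Cannon, S., DeFord, D. and Duchin, M. (2024). Repetition effects in a Sequential Monte Carlo sampler. arXiv:2409.19017.

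\bibitem[Chumley et~al.(2016)]{CAMR}
Chumley, T., Aydogmus, O., Matzavinos, A. and Roitershtein, A. (2016). Moran-type bounds for the fixation probability in a frequency-dependent Wright--Fisher model. arXiv:1609.00838.

\bibitem[Dalal and Schmutz(2002)]{DS}
Dalal, A. and Schmutz, E. (2002). Compositions of random functions on a finite set. \emph{Electronic Journal of Combinatorics} \textbf{9} R26.

\bibitem[Jacob, Murray and Rubenthaler(2015)]{JMR}
Jacob, P.~E., Murray, L.~M. and Rubenthaler, S. (2015). Path storage in the particle filter. \emph{Statistics and Computing} \textbf{25} 487--496. arXiv:1307.3180.

\bibitem[McCartan and Imai(2023)]{MI}
McCartan, C. and Imai, K. (2023). Sequential Monte Carlo for sampling balanced and compact redistricting plans. \emph{Annals of Applied Statistics} \textbf{17} 3300--3323.

\bibitem[McSweeney and Pittel(2008)]{MP}
McSweeney, J.~K. and Pittel, B.~G. (2008). Expected coalescence time for a nonuniform allocation process. arXiv:0809.4233.

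\bibitem[Zubkov and Serov(2018)]{ZS}
Zubkov, A.~M. and Serov, A.~A. (2018). Estimates of the mean size of the subset image under composition of random mappings. \emph{Discrete Mathematics and Applications} \textbf{28} 331--338.

\end{thebibliography}

\appendix

\section{The limit theorem under controlled repetition}

The other proposition proved by CDD, in their Appendix A, says that a central limit theorem can coexist with heavy repetition. Their computation with distribution functions can be replaced by Slutsky's lemma: if $U_S\xrightarrow{d}U$, $s_S\to1$ and $R_S\to0$ in probability, then $s_SU_S+R_S\xrightarrow{d}U$.

Let $\pi$ be the target distribution on the finite set of plans, let $\pi_N$ be the weighted SMC sample of size $N$, and let $h$ be a real function on plans. Like CDD, we start from \citet[Proposition 4.2]{MI}, which states that
\[
W_N:=\sqrt N\,(\E_{\pi_N}h-\E_\pi h)\xrightarrow{d}\mathcal N(0,V_{\rm SMC}(h))
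\]
for some variance $V_{\rm SMC}(h)$.

\begin{proposition}
Fix $0<\alpha<1/2$, put $m=\lceil S^\alpha\rceil$, draw a plan $\xi\sim\pi$, and let $\nu_S=\frac mS\delta_\xi+(1-\frac mS)\pi_{S-m}$. Then $\sqrt S\,(\E_{\nu_S}h-\E_\pi h)\xrightarrow{d}\mathcal N(0,V_{\rm SMC}(h))$ as $S\to\infty$.
\end{proposition}

\begin{proof}
The quantity in question equals
\[
\sqrt{1-m/S}\;W_{S-m}+\frac m{\sqrt S}\bigl(h(\xi)-\E_\pi h\bigr).
\]
Since $h$ is bounded and $m/\sqrt S\to0$, Slutsky's lemma applies.
\end{proof}

\end{document}
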